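# Constant rank conditions need exponentially many subsets to control nearby points and problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constraint qualifications RCR and RCPLD place a requirement on every subset of the active inequality gradients. Andreani, Haeser, Schuverdt and Silva asked whether RCR has an extension that avoids this. For the first order theory of a fixed problem, one subset is now known to suffice. We show that three other consequences of RCR require exponentially many.

Consider a condition that holds for affine constraints and is decided from the derivatives at the reference point and the local ranks of adaptively chosen subsets. With $n\ge4$ variables and $p\ge 2n$ inequalities, it must examine $\lfloor p/n\rfloor^{\lfloor n/4\rfloor}$ subsets in the worst case if it guarantees Lagrange multipliers after small shifts of the right-hand side. The same bound holds if it guarantees Lipschitz projections onto shifted convex systems that satisfy MFCQ. For $n\ge24$, it must examine $\lfloor p/n\rfloor^{\lfloor n/12\rfloor-1}$ subsets if it guarantees the weak second order constraint qualification at all nearby feasible points. These bounds are unconditional, and optimal up to a constant factor in the exponent.

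**Key words:** Nonlinear Programming, Constraint Qualifications, Constant Rank, Lower Bounds.

**AMS Subject Classification:** 90C30, 90C31, 05B35.

## 1 Introduction

We study the problem

$$\text{Minimize } f(x),\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is of class $C^2$ and $g:\mathbb R^n\to\mathbb R^p$ is of class $C^\infty$. The indices of the constraints active at a feasible point $x^*$ form the set $A(x^*)$. Our goal is a lower bound, so omitting equality constraints and assuming smooth data only strengthen the result.

**Definition 1 (RCR, RCPLD)** *A feasible point $x^*$ satisfies* RCR *if, for each $J\subset A(x^*)$, the rank of $\{\nabla g_j(x)\}_{j\in J}$ is constant for $x$ near $x^*$. It satisfies* RCPLD *if each such family that is positive-linearly dependent at $x^*$ remains linearly dependent near $x^*$.*

These are the relaxed constant rank condition of Minchenko and Stakhovski [16] and the relaxed constant positive linear dependence condition of Andreani, Haeser, Schuverdt and Silva [4]. Without equalities they reduce to Janin's CRCQ [13] and to CPLD. Both quantify over all subsets of $A(x^*)$, and the final section of [4] asks whether RCR can be extended without doing so.

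The same authors gave a positive answer for first order purposes in [5]. Their condition CRSC uses the gradients at $x^*$ to select one subset and requires constant rank of that subset alone. It still yields an error bound and the convergence of augmented Lagrangian methods. Further relaxations appear in [1, 6].

No comparable economy has been achieved for the rest of the constant rank theory. RCR gives second order necessary conditions [2, 4] at $x^*$ and at all nearby feasible points. It survives shifts of the right-hand side, and it is a standard hypothesis for Lipschitz stability of solutions [18]. The Mangasarian-Fromovitz condition (MFCQ), together with constant rank of the whole active family, gives a weak second order condition at $x^*$ itself [7], but this hypothesis is not inherited by nearby points. The second order condition Strong-CRSC [3] can still involve exponentially many subsets. See [20] for recent directional rank conditions.

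We prove that exponentially many subsets are unavoidable for these purposes, even if they are selected adaptively with knowledge of every derivative at $x^*$. We are not aware of a published lower bound for this question.

Counting dependent subsets does not give such a bound. If the gradients at $x^*$ are in general position in a hyperplane, there are $\binom pn$ minimal dependent subsets, yet constant rank of the whole family implies RCR. We need a single Jacobian with exponentially many dependencies, each of which can be destroyed while all the others are kept. For $p=2n$ divisible by $8$, we construct $2^{p/8}$ convex quadratic systems with the same Jacobian at the origin. In each of them exactly one of the $2^p$ subsets has nonconstant rank, and this subset is different for each system.

Changing the rank of one subset is a classical device in oracle lower bounds for matroids [12, 14]. There the modified matroid need not come from a matrix. Here it must come from the gradients of smooth functions, at points arbitrarily close to $x^*$.

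Our notation is as follows:

- $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is a vector of ones,
- inequalities between vectors or matrices are entrywise,
- $g_J=(g_j)_{j\in J}$, and $Dg_J$ is its Jacobian,
- a property holds *generically* if it holds outside a proper algebraic subset of the parameter space. Every nonempty open set then contains parameters with this property.

## 2 Rank conditions

We first say what it means for a condition to involve only some of the subsets.

**Definition 2 (Rank condition)** *A* rank condition *is a deterministic procedure of the following form. It receives the Taylor series of $g$ at a feasible point $x^*$. It then examines subsets $J\subset A(x^*)$, one at a time, and for each it learns the germ at $x^*$ of the function $x\mapsto\operatorname{rank}Dg_J(x)$. Each choice may depend on the previous answers. Finally, it declares whether the condition holds. Its* cost *is the largest number of subsets it examines on a system with $n$ variables and $p$ constraints.*

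There is no limit on the computation used to select the subsets. RCR, RCPLD, MFCQ and CRSC are all rank conditions, and the last two have cost at most one.

Recall that the *weak second order constraint qualification* holds at a feasible point $z$ if, whenever $z$ is a local minimizer of (1), some KKT multiplier $\mu$ satisfies
$$d^T\nabla^2(f+\mu^Tg)(z)\,d\ge0\quad\text{for all } d \text{ such that } Dg_{A(z)}(z)d=0 .$$

**Definition 3** *Let $\Omega(b)=\{x\mid g(x)\le b\}$. We consider three properties of $g$ at $x^*\in\Omega(0)$.*

- **(P1)** *For every $(z,b)$ near $(x^*,0)$ and every $f$, if $z$ is a local minimizer of $f$ on $\Omega(b)$, then $z$ is a KKT point of that problem.*
- **(P2)** *If the $g_j$ are convex and MFCQ holds at $x^*$, then the projection $S(a,b)$ of $a$ onto $\Omega(b)$ is Hölder continuous near $(x^*,0)$ with some exponent greater than $1/2$.*
- **(P3)** *The weak second order constraint qualification holds at every point of $\Omega(0)$ near $x^*$.*

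Property (P2) is weaker than Lipschitz continuity. It asks only for an improvement on the classical exponent $1/2$ for projections onto perturbed convex sets [11].

**Lemma 1** *RCPLD implies (P1), and RCR implies (P1), (P2) and (P3). For $p\ge2n$, RCR can be decided with cost at most $\binom pn$.*

**Proof:** For $(z,b)$ near $(x^*,0)$, the constraints of $\Omega(b)$ active at $z$ belong to $A(x^*)$. Positive-linear independence is an open condition, so a subset that is positive-linearly dependent at $z$ is also positive-linearly dependent at $x^*$. Thus both RCPLD and RCR pass from $x^*\in\Omega(0)$ to $z\in\Omega(b)$. By [4], RCPLD is a constraint qualification implied by RCR, and RCR is a second order constraint qualification. This proves the claims about (P1) and (P3).

Ralph and Dempe [18] proved that the local solution of a $C^2$ parametric program is locally Lipschitz under MFCQ, constant rank of all subsets of active gradients, and strong second order sufficiency for all multipliers. In (P2) the Hessian of the Lagrangian is positive definite, so their theorem applies.

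Finally, RCR holds exactly when every minimal dependent subset at $x^*$ remains dependent nearby. Subsets with $n+1$ elements always do. The others form an antichain of sets of size at most $n\le p/2$, which has at most $\binom pn$ members by the LYM inequality. □

Our main result is that a fixed power of this number is necessary.

**Theorem 1** *Let $p\ge2n$, and consider a rank condition that holds whenever $g$ is affine.*

- *If $n\ge4$ and the condition implies (P1), or implies (P2), then its cost is at least $\lfloor p/n\rfloor^{\lfloor n/4\rfloor}$.*
- *If $n\ge24$ and the condition implies (P3), then its cost is at least $\lfloor p/n\rfloor^{\lfloor n/12\rfloor-1}$. This remains true if (P3) is required only for systems that satisfy MFCQ.*

*If the procedure uses only $g(x^*)$ and $Dg(x^*)$ from the Taylor series, these bounds hold even when the implications are required only for quadratic systems.*

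Since $\binom pn\le(ep/n)^n$, the least possible cost is $\exp(\Theta(n\log(p/n)))$ in all three cases. The proof occupies the next two sections.

## 3 Systems with a hidden change of rank

Fix positive integers $w,r,q_1,\dots,q_r$ and let $n=4wr$. Write $x=(u,y,v)$, where each of $u,y,v$ consists of $r$ blocks,
$$u_i\in\mathbb R^{2w},\qquad y_i\in\mathbb R^w,\qquad v_i\in\mathbb R^w,\qquad i=1,\dots,r,$$
and put $y_0=0$. Let $\psi_i:\mathbb R^w\to\mathbb R^w$ be smooth maps with $\psi_i(0)=0$ and $D\psi_i(0)=0$.

The constraints come in groups, with labels in
$$E=\{(i,s)\mid 1\le i\le r,\ 1\le s\le q_i\}.$$
We call $i$ the *stage* of the label $(i,s)$. A *word* is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ with $1\le\sigma_i\le q_i$. It determines the set $T_\sigma=\{(i,\sigma_i)\}_{i=1}^r$, which has one label in each stage.

Let $X_{is},Y_{is},Z_{is}$ be matrices with $w$ rows, independent of $\sigma$. Define $F^\sigma_{is}:\mathbb R^n\to\mathbb R^{4w}$ by

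$$F^\sigma_{is}(x)=\begin{pmatrix}u_i\\ y_{i-1}+\delta_{s\sigma_i}\,\psi_i(y_i)+X_{is}u\\ v_i+Y_{is}u+Z_{is}y\end{pmatrix}, \tag{2}$$

where $\delta_{s\sigma_i}$ is the Kronecker symbol. We refer to the top, middle and bottom parts of (2).

The middle parts form a chain, whose nonlinear terms are all present only along the word $\sigma$. The top and bottom parts conceal the chain from sets that skip a stage or use a stage twice. The triangular coupling of the three parts follows the idea of the free product of matroids [10].

For $T\subset E$, let $\rho^\sigma_x(T)$ be the rank of the Jacobian of $(F^\sigma_{is})_{(i,s)\in T}$ at $x$. Its value at $x=0$ does not depend on $\sigma$, and we denote it by $\rho(T)$.

**Lemma 2** *For generic $(X,Y,Z)$ and every word $\sigma$, we have $\rho(T_\sigma)=n-w$ and*
$$\rho^\sigma_x(T)\le\rho(T)\quad\text{for all } x\in\mathbb R^n \text{ and all } T\ne T_\sigma .$$

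**Proof:** Suppose first that $T=T_\tau$ for a word $\tau$. The Jacobian is block triangular, with identity blocks for $u$ and $v$. Its rank is therefore $3wr$ plus the rank of the Jacobian of

$$y\mapsto\big(y_{i-1}+\delta_{\tau_i\sigma_i}\psi_i(y_i)\big)_{i=1}^r. \tag{3}$$

At the origin, (3) has rank $w(r-1)$, so $\rho(T_\tau)=n-w$. If $\tau_k\neq\sigma_k$ for some $k$, the first $k$ blocks of (3) depend only on $y_1,\dots,y_{k-1}$. Then (3) has rank at most $w(r-1)$ everywhere, as required.

Now suppose that $T$ does not come from a word. Let $e$ be the number of stages that $T$ misses, and let $d=|T|-(r-e)\ge0$. Then $(d,e)\ne(0,0)$. The top parts contain $2wd$ repeated rows, and the variables $v_i$ of the missed stages do not occur. Hence, for all $x$ and $\sigma$,

$$\rho^\sigma_x(T)\le\min\{4w|T|-2wd,\ \ n-we\}. \tag{4}$$

It suffices to find one choice of $(X,Y,Z)$ that gives equality in (4) at $x=0$. Equality is then generic, since it is expressed by the nonvanishing of a minor, and there are finitely many sets $T$.

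We regard the rows of the Jacobian at $0$ as linear forms. In each stage met by $T$, choose one label of $T$ as the leader. Set $Y_{is}=Z_{is}=0$ for all leaders, and set $X_{is}=0$ for the leaders with $i\ge2$. The leader of stage $i$ now supplies the coordinates $u_i$ and $v_i$, and also $y_{i-1}$ if $i\ge2$. We work modulo all these coordinates.

Let $\varepsilon=1$ if $T$ meets stage $1$, and $\varepsilon=0$ otherwise. There remain $2we$ coordinates of $u$ and $w(e+\varepsilon)$ coordinates of $y$. Apart from repeated top parts, the unused forms are:

- $w(d+\varepsilon)$ middle forms, from the non-leaders and the leader of stage $1$. By the choice of $X$, these can be arbitrary forms in the remaining coordinates of $u$.
- $wd$ bottom forms, from the non-leaders. By the choice of $Y$ and $Z$, these can be arbitrary forms in the remaining coordinates of $u$ and $y$.

If $d\le e$, then $e\ge1$, so $d+\varepsilon\le2e$ and $d\le e+\varepsilon$. Take the middle forms to be distinct remaining coordinates of $u$, and the bottom forms to be distinct remaining coordinates of $y$. This attains the first bound in (4).

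If $d>e$, then $d\ge e+\varepsilon$. Use $w(e+\varepsilon)$ bottom forms to supply all remaining coordinates of $y$. Assign distinct remaining coordinates of $u$ to the other forms until either the forms or the coordinates run out. The first outcome attains the first bound in (4), and the second outcome attains the second bound. □

Lemma 2 controls unions of whole groups. To control arbitrary subsets, we mix the functions inside each group. Take invertible $4w\times4w$ matrices $C_{is}$, again independent of $\sigma$, and define

$$g^\sigma=\big(C_{is}F^\sigma_{is}\big)_{(i,s)\in E}. \tag{5}$$

This system has $4w|E|$ constraints, all active at the origin. Its linearization there does not depend on $\sigma$ and is denoted by $g^0$. Let $J(T)$ be the set of constraints whose labels lie in $T$, and put $J_\sigma=J(T_\sigma)$, so that $|J_\sigma|=n$. We say that a set $J$ of constraints *detects* $\sigma$ if the rank of $Dg^\sigma_J$ is not constant on any neighborhood of $0$.

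We use the following form of Rado's theorem (see [15] and [17, Section 11.2]). For finitely many subspaces $U_j\subset\mathbb R^n$, $j\in J$, the largest rank of a family of vectors $a_j\in U_j$ is

$$\min_{J'\subset J}\Big\{\dim\sum_{j\in J'}U_j+|J\setminus J'|\Big\}. \tag{6}$$

**Theorem 2** *Fix $(X,Y,Z)$ as in Lemma 2. For generic matrices $C_{is}$:*

- *Every set $J$ detects at most one word.*
- *If $w=1$, all $q_i\ge2$, and $\psi_i'(t)\neq0$ for all $i$ and $t\ne0$, then $J$ detects $\sigma$ if, and only if, $J=J_\sigma$.*

**Proof:** For all $J$, $T$, $\sigma$ and $x$ we have

$$\operatorname{rank}Dg^\sigma_J(x)\le\rho^\sigma_x(T)+|J\setminus J(T)|. \tag{7}$$

Let constraint $j$ have label $(i,s)$. As the corresponding row of $C_{is}$ varies, $\nabla g^0_j$ ranges over the row space $U_j$ of $DF^\sigma_{is}(0)$. Different constraints use different rows, so generically $\operatorname{rank}Dg_J^0$ equals (6) for every $J$.

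If $T$ is the set of labels that occur in $J'$, then $\dim\sum_{j\in J'}U_j=\rho(T)$ and $J\setminus J(T)\subset J\setminus J'$. Together with (7) at $x=0$, this gives

$$\operatorname{rank}Dg^0_J=\min_{T\subset E}\{\rho(T)+|J\setminus J(T)|\}. \tag{8}$$

Suppose that some $T\ne T_\sigma$ attains the minimum in (8). By (7) and Lemma 2, the rank of $Dg^\sigma_J$ never exceeds its value at $0$. Rank is lower semicontinuous, so it is constant near $0$. Thus $J$ can detect $\sigma$ only if $T_\sigma$ is the unique minimizer in (8). This proves the first claim.

For the second claim, let $J$ detect $\sigma$. Comparing $T_\sigma$ with $T=E$ in (8) gives
$$n-1+|J\setminus J_\sigma|<\rho(E)\le n,$$
so $J\subset J_\sigma$. Comparing it with $T=\emptyset$ gives $n-1<|J|$, so $J=J_\sigma$. Conversely, the triangular structure of (2) and (3) shows that

$$|\det Dg^\sigma_{J_\sigma}(x)|=\prod_{i=1}^r|\det C_{i\sigma_i}|\,|\psi_i'(y_i)|. \tag{9}$$

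This vanishes at the origin and is nonzero whenever all $y_i\ne0$. Hence $J_\sigma$ detects $\sigma$. □

## 4 Applications of the construction

We now show that the hidden change of rank can destroy each property of Definition 3. All matrices below are chosen generically within nonempty open sets that do not depend on $\sigma$, so Theorem 2 applies.

We treat two versions at once. Let
$$\omega(t)\equiv1\qquad\text{or}\qquad\omega(t)=e^{-1/t^2},\quad \omega(0)=0 .$$
With the first choice, all the systems $g^\sigma$ below are quadratic. With the second, they all have the same Taylor series at $0$ as $g^0$. In both cases the function $\psi(t)=t^2\omega(t)$ is smooth and convex, with $\psi(0)=\psi'(0)=0$. Moreover, $\psi(t)>0$ and $t\psi'(t)>0$ for $t\ne0$.

For a fixed word $\sigma$ we abbreviate $g=g^\sigma$, $J=J_\sigma$ and $G=(F^\sigma_{i\sigma_i})_{i=1}^r$. Then $g_J=CG$ for an invertible block diagonal matrix $C$. The middle part of $G$ in stage $1$ is

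$$G_*=\psi_1(y_1)+X_{1\sigma_1}u. \tag{10}$$

Let $\hat G$ consist of the other $n-w$ components of $G$, which include all coordinates of $u$. By the triangular structure of (2),

$$(y_1,\hat G)\ \text{ is a local coordinate system wherever } D\psi_2(y_2),\dots,D\psi_r(y_r)\text{ are nonsingular.} \tag{11}$$

In the first two counter-examples we take $w=1$, $q_i=q\ge2$ and $\psi_i=\psi$ for all $i$. There are $4r$ variables, $4qr$ constraints and $q^r$ words.

For small $\delta>0$, let $\bar x$ be the point with $u=0$, $v=0$ and $y=(0,\delta,\dots,\delta)$. By (11), there is a smooth curve $x(\theta)$ with $x(0)=\bar x$ along which $y_1=\theta$ and $\hat G$ is constant. By (10),

$$g_J(x(\theta))=g_J(\bar x)+\psi(\theta)\,c \tag{12}$$

for a column $c$ of $C$. Define $b(\theta)$ by
$$b_j(\theta)=g_j(x(\theta))\ \text{ for } j\in J,\qquad b_j(\theta)=g_j(\bar x)+\delta\ \text{ for } j\notin J .$$
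For small $|\theta|$, the point $x(\theta)$ belongs to $\Omega(b(\theta))$ and its active set is $J$. Also, $(\bar x,b(0))\to(0,0)$ as $\delta\to0$.

**Counter-example 1:** Choose $X_{is}<0$ and $C_{is}^{-1}>0$ for all labels. Then (P1) fails at the origin for every $g^\sigma$.

By (10), $\psi(y_1)=G_*-X_{1\sigma_1}u$ is a nonnegative combination of the components of $G=C^{-1}g_J$. Hence $\psi(y_1)=\lambda^Tg_J(x)$ for a fixed $\lambda\ge0$ and all $x$. Every $x\in\Omega(b(0))$ therefore satisfies
$$\psi(y_1)\le\lambda^Tg_J(\bar x)=\psi(0)=0,$$
that is, $y_1=0$. So $\bar x$ minimizes $f(x)=y_1$ on $\Omega(b(0))$.

By (12), $x'(0)$ is orthogonal to all gradients active at $\bar x$, whereas $\nabla f^Tx'(0)=1$. Thus $\bar x$ is not a KKT point. Since $\delta$ is arbitrarily small, (P1) fails. By Lemma 1, RCPLD fails at the origin as well.

It has long been known that MFCQ does not suffice for Lipschitz stability [19]. The next example shows that adding constant rank of all subsets but one does not help.

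**Counter-example 2:** Choose $C_{is}>0$ for all labels. Then every $g^\sigma$ is convex, satisfies MFCQ at the origin, and violates (P2).

Convexity follows from that of $\psi$. The direction $(u,y,v)=(0,0,-\mathbf 1)$ strictly decreases every constraint, which gives MFCQ.

Fix $\delta$ and let $M(\theta)=Dg_J(x(\theta))^T$. For small $\theta>0$ and for $0<\eta\le1$, put
$$\hat\theta=\theta+\eta\,\psi'(\theta).$$
Below, $K_1,K_2,K_3$ are constants that may depend on $\delta$ but not on $\theta$ or $\eta$. Since $\psi''$ is nonnegative and locally bounded, we have $\psi'(\theta)\le\psi'(\hat\theta)\le K_1\psi'(\theta)$. By (9) and Cramer's rule, $\|M(\hat\theta)^{-1}\|\le K_2/\psi'(\theta)$.

Set $a=x(\theta)+\delta M(\theta)\mathbf 1$. The KKT conditions are sufficient for a convex problem, so $S(a,b(\theta))=x(\theta)$. We also have $a-x(\hat\theta)=M(\hat\theta)\mu$, where
$$\mu=\delta\mathbf 1+M(\hat\theta)^{-1}\Big[x(\theta)-x(\hat\theta)+\delta\big(M(\theta)-M(\hat\theta)\big)\mathbf 1\Big].$$
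The bracket is $O(\eta\,\psi'(\theta))$, so $\|\mu-\delta\mathbf 1\|\le K_3\eta$. Fix $\eta<\delta/K_3$. Then $\mu>0$, and hence $S(a,b(\hat\theta))=x(\hat\theta)$. Comparing the coordinates $y_1$ and using (12), we obtain
$$\|S(a,b(\hat\theta))-S(a,b(\theta))\|\ge\eta\,\psi'(\theta),\qquad \|b(\hat\theta)-b(\theta)\|\le K_1\|c\|\,\eta\,\psi'(\theta)^2 .$$
Letting $\theta\to0$ excludes every Hölder exponent above $1/2$. For small $\delta$, these parameters lie in any prescribed neighborhood of $(0,0)$.

The last example involves no perturbation of the problem. It places at the start of the chain a pair of quadratic forms with zero trace, in the spirit of the examples of Arutyunov [9] and Anitescu [8].

**Counter-example 3:** Let $w=3$, $r\ge2$, $q_1=1$ and $q_2=\dots=q_r=q\ge2$. There are $12r$ variables, $12(1+q(r-1))$ constraints and $q^{r-1}$ words. Write $y_i=(\alpha_i,\beta_i,t_i)$ and take
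$$\psi_1(\alpha,\beta,t)=\omega(t)\,(\alpha^2-\beta^2,\ 2\alpha\beta,\ 0),\qquad \psi_i(\alpha,\beta,t)=t\,\omega(t)\,(\alpha,\beta,t)\quad(i\ge2).$$
We choose the matrices so that every $g^\sigma$ satisfies MFCQ at the origin and violates (P3).

Let $\xi$ be the unit vector of the coordinate $t_r$ in $y$-space. Choose $Z_{is}\xi$ close to $(s,s^2,0)$, and choose the last three entries of each row of $C_{is}$ close to $(-2s,1,0)$. Since
$$(-2s,1,0)\cdot\big((s,s^2,0)-(s',s'^2,0)\big)=-(s-s')^2,$$
sufficiently close choices satisfy

$$C_{is}\big(0,\,0,\,(Z_{is}-Z_{is'})\xi\big)<0\quad\text{whenever } s\neq s'. \tag{13}$$

The direction with $u=0$, $y=0$ and every $v_i=(0,-1,0)$ strictly decreases all constraints, so MFCQ holds.

For small $\theta>0$, define the point $z(\theta)$ by
$$u=0,\qquad\alpha_i=\beta_i=0,\qquad t_r=\theta,\qquad t_{i-1}=-\psi(t_i)\ \ (i\ge2),\qquad v_i=-Z_{i\sigma_i}y .$$
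Then $G(z(\theta))=0$, every $t_i$ is nonzero, and $y=\theta\xi+O(\theta^2)$. For $s\ne\sigma_i$,
$$F^\sigma_{is}(z(\theta))=\theta\,\big(0,\,0,\,(Z_{is}-Z_{i\sigma_i})\xi\big)+O(\theta^2).$$
By (13), the point $z(\theta)$ is feasible and its active set is exactly $J$. It tends to $0$ with $\theta$.

By (10), $\psi_1(y_1)$ is a linear function of $G$, and hence of $g_J$. So there is $K>0$ such that, for all $x$,
$$\omega(t_1)(\alpha_1^2+\beta_1^2)=\|\psi_1(y_1)\|\le K\sum_{j\in J}|g_j(x)|.$$
The objective
$$f(x)=-K\sum_{j\in J}g_j(x)-\omega(t_1)(\alpha_1^2+\beta_1^2)$$
is therefore nonnegative on the feasible set. It vanishes at $z(\theta)$, which is thus a global minimizer.

Fix $\theta$, and let $\bar t\neq0$ be the coordinate $t_1$ of $z(\theta)$. For $i\ge2$, the matrix
$$D\psi_i(0,0,t_i)=\operatorname{diag}\big(t_i\omega(t_i),\ t_i\omega(t_i),\ \psi'(t_i)\big)$$
is nonsingular. By (11), there is a smooth surface $\Gamma(\alpha,\beta)$ with $\Gamma(0,0)=z(\theta)$ on which $\hat G=0$ and $y_1=(\alpha,\beta,\bar t)$. For $j\in J$, the function $g_j\circ\Gamma$ is a linear combination of $\alpha^2-\beta^2$ and $\alpha\beta$. In particular it is harmonic, and the vectors $d_1=\partial_\alpha\Gamma(0,0)$ and $d_2=\partial_\beta\Gamma(0,0)$ are orthogonal to all active gradients.

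Let $\mu$ be any KKT multiplier at $z(\theta)$, and let $L=f+\mu^Tg$. Since $\nabla L(z(\theta))=0$ and $\mu$ is supported on $J$,
$$d_1^T\nabla^2L(z(\theta))\,d_1+d_2^T\nabla^2L(z(\theta))\,d_2=\Delta(L\circ\Gamma)(0,0)=-4\,\omega(\bar t)<0 .$$
So no multiplier satisfies the weak second order condition at $z(\theta)$, and (P3) fails.

**Proof of Theorem 1:** Put $q=\lfloor p/n\rfloor$. For (P1) or (P2), use Counter-example 1 or 2 with $r=\lfloor n/4\rfloor$. For (P3), use Counter-example 3 with $r=\lfloor n/12\rfloor$. In each case the number of words is the claimed bound. Add unused variables and inactive constraints $-1\le0$ to reach exactly $n$ variables and $p$ constraints. This affects none of the conclusions above.

Take $\omega(t)=e^{-1/t^2}$ and run the procedure on the affine system $g^0$ at the origin. It declares that the condition holds. Suppose that it examines fewer subsets than there are words. By Theorem 2, some word $\sigma$ is detected by none of these subsets.

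On $g^\sigma$ the procedure receives the same Taylor series as on $g^0$. By induction it examines the same subsets and receives the same answers. It therefore declares that the condition holds for $g^\sigma$, although the property in question fails there. This is a contradiction.

If the procedure uses only values and gradients, the same argument works with $\omega\equiv1$, and then $g^\sigma$ is quadratic. □

As in [4], call a condition *stable* if it holds at all feasible points near any point where it holds. A stable weak second order constraint qualification implies (P3), and affine constraints satisfy RCR. Theorem 1 and Lemma 1 therefore give the following answer to the question of [4].

**Corollary 1** *Let $p=2n\ge48$.*

- *Every stable rank condition that is implied by RCR and is a weak second order constraint qualification has cost at least $2^{\lfloor p/24\rfloor-1}$.*
- *Every rank condition that is implied by RCR and implies RCPLD has cost at least $2^{\lfloor p/8\rfloor}$. This includes every equivalent reformulation of either one as a rank condition.*

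## 5 Final Remarks

Whether the quantifier over all subsets can be removed from RCR depends on which conclusions are to be kept. One subset suffices for multipliers, error bounds and first order convergence in a fixed problem [5]. For each of (P1), (P2) and (P3), a rank condition that covers affine constraints needs $2^{\Theta(p)}$ subsets when $p=2n$. Random selection does not avoid this. By Theorem 2, a randomized procedure that always accepts $g^0$ and examines at most $N$ subsets rejects $g^\sigma$, for $\sigma$ uniform among $W$ words, with probability at most $N/W$.

The results have two limits. Property (P3) concerns a neighborhood, and we claim no lower bound for second order conditions at the single point $x^*$. Also, conditions that are not decided by ranks, such as the cone-continuity property [6], fall outside Definition 2.

The optimal constant in the exponent remains open. Taking $q=3$ improves the bound for (P1) and (P2) to $3^{\lfloor p/12\rfloor}$. We do not know whether, for some $c<2$, a family of $O(c^p)$ subsets selected from $Dg(x^*)$ always suffices to certify RCR.

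## References

[1] R. Andreani, M. da Rosa, and L.D. Secchin. A new constant-rank-type condition related to MFCQ and local error bounds. Optimization Online, 2025.

[2] R. Andreani, C.E. Echagüe, and M.L. Schuverdt. Constant-rank condition and second-order constraint qualification. *Journal of Optimization Theory and Applications*, 146:255–266, 2010.

[3] R. Andreani, G. Haeser, L.M. Mito, and H. Ramírez. A minimal face constant rank constraint qualification for reducible conic programming. arXiv:2304.13881, 2023.

[4] R. Andreani, G. Haeser, M.L. Schuverdt, and P.J.S. Silva. A relaxed constant positive linear dependence constraint qualification applied to an augmented Lagrangian method. Preprint, June 2010.

[5] R. Andreani, G. Haeser, M.L. Schuverdt, and P.J.S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22:1109–1135, 2012.

[6] R. Andreani, J.M. Martínez, A. Ramos, and P.J.S. Silva. A cone-continuity constraint qualification and algorithmic consequences. *SIAM Journal on Optimization*, 26:96–110, 2016.

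[7] R. Andreani, J.M. Martínez, and M.L. Schuverdt. On second-order optimality conditions for nonlinear programming. *Optimization*, 56:529–542, 2007.

[8] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization*, 10:1116–1135, 2000.

[9] A.V. Arutyunov. Perturbations of extremum problems with constraints and necessary optimality conditions. *Journal of Soviet Mathematics*, 54:1342–1400, 1991.

[10] H. Crapo and W. Schmitt. The free product of matroids. *European Journal of Combinatorics*, 26:1060–1065, 2005.

[11] J.W. Daniel. The continuity of metric projections as functions of the data. *Journal of Approximation Theory*, 12:234–239, 1974.

[12] J. Geelen and G. Whittle. Certifying non-representability of matroids over prime fields. arXiv:1101.4691, 2011.

[13] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Mathematical Programming Study*, 21:110–126, 1984.

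[14] P.M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[15] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.

[16] L. Minchenko and S. Stakhovski. On relaxed constant rank regularity condition in mathematical programming. *Optimization*, 60:429–440, 2011.

[17] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

[18] D. Ralph and S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming*, 70:159–172, 1995.

[19] S.M. Robinson. Generalized equations and their solutions, part II: Applications to nonlinear programming. *Mathematical Programming Study*, 19:200–221, 1982.

[20] Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.
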